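# Conditional Time Score Matching Is a Code Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional time score matching (CTSM) learns density ratios by regression, but it returns unnormalized models whose likelihoods cannot be trusted. We ask whether the training loss itself bounds a likelihood, and show that it does. On the variance-preserving path, with the weighting already in use and a particular time schedule, the per-example loss $\mathcal L(z)$ of every network satisfies Kraft's inequality $\sum_z e^{-\mathcal L(z)}\le 1$. The constant is sharp. The reason is that time score matching dominates denoising at half the noise variance. We then study the smallest achievable loss. For binary data, it equals the mutual information plus half an explicit variance. For bounded data, the vectorized loss is within a logarithmic factor of the mutual information. After a random rotation it is within a factor of three, up to a dimension-free additive term. The scalar loss can instead grow linearly with the dimension on a dataset of four points.

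## 1. Introduction

A log density ratio can be written as the integral of the time score $\partial_t\log p_t(x)$ along a path of distributions (Choi et al., 2022, building on Rhodes et al., 2020). Yu et al. (2025) reduced the estimation of this score to a regression, CTSM, and introduced a vectorized version, CTSM-v. Guth et al. (2025) use the scalar regression together with denoising.

The integrated score is not normalized, and Yu et al. warn that its bits per dimension may therefore be invalid. Existing guarantees do not settle the issue. The bound of Yu et al. (2025) measures the score error under the data distribution, whereas training measures it under $p_t$. The bound of Chen et al. (2026) uses the training distribution, but is exponential in a Lipschitz constant of $\log p_t$. Denoising losses, in contrast, bound the negative log-likelihood of a normalized model (Song et al., 2021; Kingma et al., 2021).

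We ask: **is the CTSM loss also a likelihood bound, and how good a bound is it?** The second part concerns the additive constant that separates CTSM from the ideal time score loss. This constant is usually discarded.

First, in Section 3 we show that every time score network contains a denoiser for half the noise variance. This gives a likelihood bound for each data point, with no regularity or accuracy assumption on the network.

Second, in Section 4 we show that the required weighting is the time score normalization of Yu et al. with their empirical choice $c=1$, under the schedule $\alpha_t^2=\tanh t$. We also characterize the weightings for which the loss bounds the mutual information.

Third, in Section 5 we give an exact formula and upper bounds for the optimal loss. They separate CTSM-v from CTSM by a factor nearly linear in the dimension. Section 6 gives examples showing sharpness. All proofs are in the Appendix.

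## 2. Background

**Probability path.** We consider conditional paths $p_t(x|z)=\mathcal N(x;\mu_t(z),k_t\mathbf I)$ on $\mathbb R^D$, continuously differentiable for $t>0$. With $\eta_t=\mu_t/k_t$, the entries of the vectorized conditional time score are
$$
\partial_t\log p_t(x^i|z)=\dot\eta^i_t(z)\,x^i-\psi^i_t(z)+b^i_t(x),\tag{1}
$$
where $\psi_t^i=\partial_t\big((\mu_t^i)^2/2k_t\big)$ and $b_t^i(x)=\partial_t\log\mathcal N(x^i;0,k_t)$. We write $\psi_t$ and $b_t$ for the sums over $i$.

Suppose that $z\in\mathbb R^D$ is a data point and $\mu_t(z)=\alpha_tz$ with $\alpha_t>0$. Set
$$
\gamma_t=\alpha_t^2/k_t,\qquad \beta_t=\alpha_t/k_t .
$$
We call the path *affine* if $\gamma_{0+}=0$, $\dot\gamma_t>0$ and $\dot\beta_t\ne0$. This includes the variance-preserving (VP) path, where $k_t=1-\alpha_t^2$, and the variance-exploding (VE) path, where $\alpha_t=1$.

**Per-example loss.** A network is any Borel function $s(x,t)$. For $X\sim p_t(\cdot|z)$, its CTSM loss at $z$ is
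$$
\ell_t(z)=\mathbb E\big(\partial_t\log p_t(X|z)-s(X,t)\big)^2 .
$$

**Information and denoising.** Throughout, $G$ and $\xi$ are standard Gaussian vectors, $B$ is a Brownian motion, and logarithms are natural. For data $Z$ with finite second moment, let $Y_u=uZ+B_u$, $m_u=\mathbb E[Z|Y_u]$ and $\mathrm{mmse}(u)=\mathbb E\|Z-m_u\|^2$. The function $\mathrm{mmse}$ is nonincreasing, and the I-MMSE relation (Guo et al., 2005) states that
$$
I(u):=I(Z;Y_u)=\frac12\int_0^u\mathrm{mmse}(v)\,dv.\tag{2}
$$
If $Z$ has finite support, then $I(u)\to H(Z)$ as $u\to\infty$.

## 3. Likelihood Bounds from Time Score Estimation

### 3.1 Basic Inequality

Given a network, subtract the known term $b_t$ and define
$$
d_t(y)=\sqrt{2/k_t}\;\mathbb E\big[\xi\,F_t(y+\sqrt{k_t/2}\,\xi)\big],\qquad F_t=s(\cdot,t)-b_t.\tag{3}
$$
We set $d_t(y)=0$ if the expectation does not exist. This is the gradient of a smoothed version of $F_t$, and it uses only values of the network.

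**Theorem 1 (Denoising at half the noise).** *For every Gaussian conditional path, every network, and all $t$ and $z$,*
$$
\ell_t(z)\ \ge\ k_t\,\mathbb E\big\|\dot\eta_t(z)-d_t\big(\mu_t(z)+\sqrt{k_t/2}\,G\big)\big\|^2.\tag{4}
$$

On an affine path $\dot\eta_t(z)=\dot\beta_tz$, so the right side is a denoising loss. A scalar regression thus controls a $D$-dimensional one, with no factor depending on $D$.

### 3.2 Vectorized and Centered Variants

Theorem 1 also holds for the two losses
$$
\ell^{\rm v}_t(z)=\sum_i\mathbb E\big(\partial_t\log p_t(X^i|z)-s^i(X,t)\big)^2,\qquad
\ell^{\rm c}_t(z)=\mathrm{Var}\big(\partial_t\log p_t(X|z)-s(X,t)\big).
$$
The first is the CTSM-v loss. For it, the $i$-th entry of (3) is computed with $F^i_t=s^i(\cdot,t)-b^i_t$.

We call the second the *centered* loss, and take it to be infinite if the residual is not square integrable. It can be estimated from two noise draws. Its minimizer is generally not the time score.

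### 3.3 General Likelihood Bound

On an affine path, define
$$
\lambda^*(t)=\frac{\dot\gamma_t}{k_t\dot\beta_t^2},\qquad \mathcal L_T(z)=\int_0^T\lambda^*(t)\,\ell_t(z)\,dt .
$$
If $\gamma_t\to\infty$ at the end of the path, $\mathcal L_\infty$ denotes the integral over the whole path.

**Theorem 2 (The loss is a code length).** *Fix an affine path, a network, and any of the three losses.*

*(a) For each $T$ there is a probability density $q_T$, determined by the network and the path, such that*
$$
\mathrm{KL}\big(\mathcal N(z,\mathbf I/2\gamma_T),\,q_T\big)\le\mathcal L_T(z)\qquad\text{for all }z\in\mathbb R^D.
$$

*(b) For every countable set $\mathcal Z\subset\mathbb R^D$,*
$$
\sum_{z\in\mathcal Z}e^{-\mathcal L_\infty(z)}\le1 .
$$

For quantized images, the normalized model $q(z)\propto e^{-\mathcal L_\infty(z)}$ therefore satisfies $-\log q(z)\le\mathcal L_\infty(z)$. The test loss divided by $D\log2$ is a valid bound on its bits per dimension, and no normalizing constant has to be estimated.

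## 4. Design Choices

**Choice of weighting function.** To equalize the size of the regression targets on the VP path, Yu et al. (2025) proposed
$$
\hat\lambda(t)=\frac{(1-\alpha_t^2)^2}{\dot\alpha_t^2\,\big(2\alpha_t^2+(1-\alpha_t^2)c\big)} ,
$$
and found that $c=1$ often works well. For $c=1$ and $\alpha_t^2=\tanh t$, $t\in(0,\infty)$, we have exactly $\hat\lambda=\lambda^*$ (Appendix B). Their objective thus becomes a likelihood bound after changing only how time is sampled. From now on, the VP path has this schedule, for which $1+2\gamma_t=e^{2t}$.

The bound can be restated in terms of the ratio to $p_0=\mathcal N(0,\mathbf I)$.

**Corollary 3 (A normalized density ratio).** *On the VP path, suppose $\mathbb E\|Z\|^2<\infty$. Let $\tilde p$ be the law of $\sqrt{1-e^{-2T}}\,Z+e^{-T}G$, and let $\mathcal L^0_T$ be the loss of the zero network. Every network determines a probability density $\tilde q$ with*
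$$
\mathrm{KL}(\tilde p,\tilde q)\le\mathrm{KL}(\tilde p,p_0)-\mathbb E\big[\mathcal L^0_T(Z)-\mathcal L_T(Z)\big].
$$

Each unit by which training lowers the population loss removes at least one nat of KL divergence. The next result shows that $\lambda^*$ is minimal in a cumulative sense.

**Proposition 4 (Valid weightings).** *On an affine path, let $\lambda(t)=w(\gamma_t)\lambda^*(t)$, with $w\ge0$ continuous on $[0,\infty)$. The inequality*
$$
\mathbb E\int_0^T\lambda(t)\,\ell_t(Z)\,dt\ge I(2\gamma_T)
$$
*holds for all $T$, all bounded data and all networks if and only if $\int_0^{\gamma_T}w(u)\,du\ge\gamma_T$ for all $T$.*

**Choice of probability path.** Yu et al. observed that their asymptotic estimation error vanishes when the conditional and marginal time scores agree. They suggested looking for paths where this nearly holds. Theorem 1 limits how nearly it can hold.

**Proposition 5 (Noiseless targets).** *For any Gaussian conditional path with square-integrable conditional time score,*
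$$
\mathbb E\big(\partial_t\log p_t(X|Z)-\partial_t\log p_t(X)\big)^2\ge k_t\,\mathbb E\,\mathrm{tr}\,\mathrm{Cov}\big(\dot\eta_t(Z)\,\big|\,\mu_t(Z)+\sqrt{k_t/2}\,G\big).
$$
*The left side is zero if and only if $\dot\eta_t(Z)$ and $\psi_t(Z)$ are almost surely constant.*

Exact agreement is thus impossible on affine paths unless the data are deterministic. It does occur for $\alpha_t=k_t=t$ and data on a sphere, where $\dot\beta_t=0$. In that case, however, all distributions on the sphere have the same time score.

## 5. Theoretical Guarantees

Let $C_T$, $C_T^{\rm v}$ and $C_T^{\rm c}$ be the infima of $\mathbb E\mathcal L_T(Z)$ over all networks, for the scalar, vectorized and centered losses. The first two are the additive constants in the equivalence theorems of Yu et al. By Theorem 2, all three are at least $I(2\gamma_T)\ge I(\gamma_T)$.

We first compute the excess over $I(\gamma_T)$. Let $V_u^i=\mathrm{Var}(Z^i|Y_u)$ and
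$$
\Xi^i=\int_0^{\gamma_T}(Z^i-m^i_u)\,dB^i_u+\frac12\int_0^{\gamma_T}\big((Z^i-m_u^i)^2-V^i_u\big)\,du .
$$
Let $\iota_u=\log\frac{p(Y_u|Z)}{p(Y_u)}$ be the information density. Then
$$
\sum_i\Xi^i=\iota_{\gamma_T}-\frac12\int_0^{\gamma_T}\sum_iV^i_u\,du.\tag{5}
$$
Relation (2) says that this variable has mean zero. The CTSM constant measures its variance.

**Theorem 6 (Exact value of the constant).** *Suppose that the path is VE and $Z$ is bounded, or that the path is any affine path and $Z\in\{-1,1\}^D$. Then*
$$
C_T=I(\gamma_T)+\frac12\mathrm{Var}\Big(\sum_i\Xi^i\Big),\qquad
C^{\rm v}_T=I(\gamma_T)+\frac12\sum_i\mathrm{Var}(\Xi^i).
$$
*If, in addition, $Z$ has finite support and mass function $p$, then*
$$
H(Z)\le C_\infty\le H(Z)+\tfrac12\,\mathbb E\log^2p(Z).\tag{6}
$$

In these cases, vectorization removes exactly the covariances between the contributions of different coordinates. Our next result covers general bounded data on the VP path.

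**Theorem 7 (Quality of the code).** *On the VP path, let $Z\in[-1,1]^D$ be nondeterministic and write $I=I(\gamma_T)$.*

*(a) The vectorized loss satisfies $C_T^{\rm v}\le8I\log(8DT/I)$.*

*(b) If the data are first multiplied by a uniformly random orthogonal matrix $O$, then $\mathbb E_O\,C^{\rm v}_T\le3I+34T$.*

*(c) The centered loss satisfies $C^{\rm c}_T\le2I$.*

*(d) There is an absolute $c_0>0$ such that, for all $D\ge2$ and $T\ge1$, some mean-zero law on four points of $[-1,1]^D$ has $C_T\ge c_0D-1$.*

Here $T$ is only logarithmic in the final signal-to-noise ratio. The rotation in (b) leaves the scalar time score unchanged, so the outputs of the optimal network still sum to the desired quantity. For fixed $T$, the law in (d) has optimal loss of order $D$ under CTSM, and $O(\log D)$ under CTSM-v.

## 6. Examples

The following examples use the VP path. The calculations are in Appendices B and D.

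**Gaussian data.** For $Z\sim\mathcal N(0,\mathbf I)$, the zero network has mean loss $DT=I(2\gamma_T)$. Theorem 2(a) is attained.

**A fine grid.** For the uniform law on $N$ equally spaced points of $[-1,1]$, we have $C_\infty=\log N+O(1)$. Hence Theorem 2(b) fails if the loss is multiplied by any constant smaller than one.

**A fair coin.** For a uniform sign, $C_\infty=\pi^2/12$ nats, or about $1.19$ bits.

**Sparse binary data.** Let the coordinates be independent signs, equal to $+1$ with probability $\varepsilon\to0$. Put $L=\log(1/\varepsilon)$ and $\gamma_T=L/2$. Then $H(Z)\sim D\varepsilon L$ and
$$
C_T=C_T^{\rm v}\ge(\tfrac12-o(1))\,D\varepsilon L^2.
$$
For $D=1$ we also have $C_T^{\rm c}\ge(2-o(1))\,\varepsilon L$. So Theorem 7(a) is sharp up to its constant. The constant $\frac12$ in (6) and the constant $2$ in Theorem 7(c) are optimal.

## 7. Discussion

**Connections with diffusion likelihoods.** The passage from a denoiser to a likelihood bound is known (Duncan, 1970; Song et al., 2021; Kingma et al., 2021; Kong et al., 2023), and we use the standard Girsanov argument. The new step is the reduction from time score regression to denoising. Its analytic ingredient, Lemma 8, is an elementary Hermite comparison of the kind studied by Houdré and Kagan (1995). Raju and Zhang (2026) study the irreducible part of the denoising loss.

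**Connections with information theory and thermodynamics.** Venkat and Weissman (2012) studied pathwise versions of information-estimation identities and the variances of their errors. Theorem 6 follows this viewpoint. The closest inequality we know is the temporal Fisher information bound of Nishiyama and Hasegawa (2025). For $p_k=p*\mathcal N(0,k\mathbf I)$ with spatial Fisher information $J(k)$, their bound and Proposition 5 give, respectively,
$$
\mathbb E(\partial_k\log p_k)^2\le\frac1{4k^2}\int_0^kJ(v)\,dv,\qquad
\mathbb E(\partial_k\log p_k)^2\le\frac{J(k/2)}{4k}.
$$
The second uses the conditional Fisher information $D/2k^2$ and the minimal denoising error $Dv-v^2J(v)$ at noise variance $v$. The first bound is infinite for finitely supported data. The second is always finite, and is exact for a point mass.

**Limitations.** Our normalized model differs from the time-integrated estimator, whose failure under support mismatch is discussed by Yu et al. (2026). We do not certify bits per dimension computed from that estimator. Our bound also generally keeps some slack at the optimum, as Section 5 quantifies. Finally, Theorem 7 concerns population losses. It is consistent with the observed advantage of CTSM-v, but proves nothing about optimization, and we have not tested the random rotation empirically.

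## 8. Conclusion

With a suitable time schedule, the CTSM loss of any network is a valid code length. For bounded data, the optimal vectorized code is within a logarithmic factor of the information in the data, while the scalar code can be longer by a factor proportional to the dimension.

# Appendix

## A. Useful Identities

**Lemma 8 (Variance and smoothed gradient).** *If $\mathbb Ef(G)^2<\infty$ and $\bar f(y)=\mathbb Ef(y+\xi/\sqrt2)$, then*
$$
\mathrm{Var}f(G)\ge\mathbb E\|\nabla\bar f(G/\sqrt2)\|^2 .
$$

*Proof.* We have $\bar f(y)=\mathbb E[f(G)K_y(G)]$ with $K_y(g)=2^{D/2}e^{-\|g-y\|^2+\|g\|^2/2}$. This kernel and its $y$-derivatives are bounded in $g$, locally uniformly in $y$. So $\bar f$ is smooth and can be differentiated under the integral.

Let $f=\sum_nf_n$ be the Hermite expansion by total degree. Mehler's formula gives $\bar f(g/\sqrt2)=\sum_n2^{-n/2}f_n(g)$. Since $\mathbb E\|\nabla h(G)\|^2=\sum_nn\,\mathbb Eh_n(G)^2$, we obtain
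$$
\mathbb E\|\nabla\bar f(G/\sqrt2)\|^2=\sum_{n\ge1}n2^{1-n}\,\mathbb Ef_n(G)^2\le\sum_{n\ge1}\mathbb Ef_n(G)^2=\mathrm{Var}f(G).\qquad\square
$$

On an affine path, regard $\kappa=\beta_t\dot\gamma_t/(2\dot\beta_t)$ as a function of $u=\gamma_t$. Let $Z'$ be a conditionally independent copy of $Z$ given $Y_u$, and put
$$
\delta=Z-Z',\qquad W=\frac{Y_u-\kappa(Z+Z')}{\sqrt u}.
$$

**Lemma 9 (Optimal losses).** *For bounded data,*
$$
C_T=\int_0^{\gamma_T}\mathbb E\,\mathrm{Var}\big(Z\cdot Y_u-\kappa\|Z\|^2\,\big|\,Y_u\big)\frac{du}u=\frac12\int_0^{\gamma_T}\mathbb E(\delta\cdot W)^2du,
$$
$$
C^{\rm v}_T=\sum_i\int_0^{\gamma_T}\mathbb E\,\mathrm{Var}\big(Z^iY^i_u-\kappa(Z^i)^2\,\big|\,Y_u\big)\frac{du}u=\frac12\sum_i\int_0^{\gamma_T}\mathbb E(\delta^iW^i)^2du .
$$

*Proof.* The pair $(Z,\beta_tX)$ has the law of $(Z,Y_u)$. By (1), the $i$-th target is $(\dot\beta_t/\beta_t)\big(Z^iY_u^i-\kappa(Z^i)^2\big)$ plus a function of $Y_u$. Moreover, $\lambda^*(\dot\beta_t/\beta_t)^2dt=du/u$. The least mean squared error is the expected conditional variance. This is half the mean squared difference between two conditionally independent copies. $\square$

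## B. Probability Paths

On the VE path, $\beta_t=\gamma_t$ and $\kappa=u/2$.

On the VP path with $\alpha_t^2=\tanh t$, we have $2\alpha\dot\alpha=1-\alpha^4$. Therefore
$$
\dot\gamma=\frac{1+\alpha^2}{1-\alpha^2}=1+2\gamma=e^{2t},\qquad
\dot\beta=\frac{\dot\alpha(1+\alpha^2)}{(1-\alpha^2)^2},\qquad
\lambda^*=\frac{(1-\alpha^2)^2}{\dot\alpha^2(1+\alpha^2)} .
$$
The last expression is $\hat\lambda$ with $c=1$. Also,
$$
2\kappa=\frac{2u}{1+\alpha^2}=u+\frac u{1+2u}.\tag{7}
$$

For $X=\alpha z+\sqrt k\,G$, the $i$-th target is
$$
\frac{\alpha\dot\alpha}k\big(1-(G^i)^2\big)+\frac{\dot\alpha}{\sqrt k}\,z^iG^i.
$$
These variables are independent with mean zero, so the three losses of the zero network coincide. They satisfy $\lambda^*\ell_t(z)=D(1-e^{-2t})+e^{-2t}\|z\|^2$. Integrating gives
$$
\mathcal L^0_T(z)=DT+\frac{1-e^{-2T}}2(\|z\|^2-D)=\mathrm{KL}\Big(\mathcal N\big(\sqrt{1-e^{-2T}}\,z,\,e^{-2T}\mathbf I\big),\,p_0\Big).\tag{8}
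$$
For standard Gaussian data, the mean is $DT=\frac D2\log(1+2\gamma_T)=I(2\gamma_T)$.

## C. Theoretical Results

### C.1 Proof of Theorem 1

Fix $t$ and $z$, and assume that the loss is finite. By (1), the scalar residual is $r(x)=\dot\eta\cdot x-\psi-F(x)$. Let $f(g)=r(\mu+\sqrt k\,g)$. Differentiating the Gaussian kernel gives
$$
\nabla\bar f(y)=\sqrt k\,\big(\dot\eta-d_t(\mu+\sqrt k\,y)\big).
$$
Lemma 8 now yields (4) for $\ell_t^{\rm c}$, and hence for $\ell_t\ge\ell_t^{\rm c}$.

For $\ell_t^{\rm v}$, apply the lemma to each residual $r^i(x)=\dot\eta^ix^i-\psi^i-F^i(x)$. Keep only the $i$-th entry of the gradient and sum over $i$. $\square$

### C.2 Proofs of Theorem 2 and Corollary 3

*Part (a).* Set $S=2\gamma_T$. For $u=2\gamma_t$, define $\hat m(y,u)=d_t(\alpha_ty/u)/\dot\beta_t$. Let $P_z$ be the law of $Y_u=uz+B_u$ on $[0,S]$, and write $\hat m_u=\hat m(Y_u,u)$. Under $P_z$, the variable $\alpha_tY_u/u$ has the law of $\alpha_tz+\sqrt{k_t/2}\,G$. Multiplying (4) by $\lambda^*$ and integrating therefore gives
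$$
\mathcal L_T(z)\ge\frac12\int_0^S\mathbb E_{P_z}\|z-\hat m_u\|^2du.\tag{9}
$$

We may assume that the loss is finite at some point. The measures $P_z$ are mutually equivalent, so $\int_0^S\|\hat m_u\|^2du<\infty$ almost surely under $P_0$. Hence
$$
M=\exp\Big(\int_0^S\hat m_u\cdot dY_u-\frac12\int_0^S\|\hat m_u\|^2du\Big)
$$
is the terminal value of a positive local martingale, and $0<\mathbb E_{P_0}M\le1$. Define $dQ=M\,dP_0/\mathbb E_{P_0}M$. Under $P_z$,
$$
\log\frac{dP_z}{dQ}=\int_0^S(z-\hat m_u)\cdot dB_u+\frac12\int_0^S\|z-\hat m_u\|^2du+\log\mathbb E_{P_0}M .
$$
If $\mathcal L_T(z)<\infty$, the stochastic integral is square integrable by (9) and has mean zero. Thus $\mathrm{KL}(P_z,Q)\le\mathcal L_T(z)$. Let $q_T$ be the density of $Y_S/S$ under $Q$. Data processing proves (a).

*Part (b).* It suffices to treat a finite set on which the loss is finite. Let $K=\sum_ze^{-\mathcal L_\infty(z)}$, and draw $Z$ with probabilities $e^{-\mathcal L_\infty(z)}/K$. For any density $q$,
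$$
\mathbb E\,\mathrm{KL}\big(\mathcal N(Z,\mathbf I/S),q\big)=I(S)+\mathrm{KL}\big(\mathrm{Law}(Y_S/S),q\big).\tag{10}
$$
So (a) gives $I(2\gamma_T)\le\mathbb E\mathcal L_\infty(Z)$. Letting $\gamma_T\to\infty$ yields $H(Z)\le\mathbb E\mathcal L_\infty(Z)=H(Z)-\log K$. Hence $K\le1$.

*Corollary 3.* Let $\tilde q$ be the image of $q_T$ under multiplication by $\sqrt{1-e^{-2T}}=\sqrt{S/(1+S)}$. By (a) and (10), $\mathrm{KL}(\tilde p,\tilde q)\le\mathbb E\mathcal L_T(Z)-I(S)$. By (8) and (10), $\mathrm{KL}(\tilde p,p_0)=\mathbb E\mathcal L_T^0(Z)-I(S)$. Subtracting proves the claim. $\square$

### C.3 Proofs of Propositions 4 and 5

*Proposition 4.* By Theorem 1, the weighted loss is at least $\int_0^{\gamma_T}w(u)\,\mathrm{mmse}(2u)\,du$. The nonincreasing function $\mathrm{mmse}(2u)1_{u\le\gamma_T}$ is a positive mixture of indicators of intervals $[0,g]$ with $g\le\gamma_T$. Under the stated condition, the integral is therefore at least $\int_0^{\gamma_T}\mathrm{mmse}(2u)\,du=I(2\gamma_T)$.

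Conversely, let $Z$ be uniform on $\pm\varepsilon e_1$. Then $\psi_t(Z)$ is constant. The network $s=b_t-\psi_t$ has weighted loss $\varepsilon^2\int_0^{\gamma_T}w(u)(1+u\varepsilon^2)\,du$, while $I(2\gamma_T)=\gamma_T\varepsilon^2(1+o(1))$ by (2). Let $\varepsilon\to0$.

*Proposition 5.* Apply Theorem 1 to the marginal time score and average over $Z$. The inequality follows because the conditional mean minimizes squared error.

For the second claim, the law of $(Z,X)$ is equivalent to the product of the law of $Z$ and Lebesgue measure. The two scores thus agree almost surely exactly when the affine function $x\mapsto\dot\eta_t(z)\cdot x-\psi_t(z)$ is the same for almost every $z$. $\square$

### C.4 Proof of Theorem 6

Under either hypothesis we may replace $\kappa$ by $u/2$ in Lemma 9, since for binary data $\kappa$ multiplies a constant. Fix a set $A$ of coordinates, and let the superscript $A$ denote projection onto them. Put
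$$
U=Z^A\cdot Y_u^A-\frac u2\|Z^A\|^2,\qquad R=\|Z^A-m^A_u\|^2,\qquad V=\mathbb E[R|Y_u].
$$
Let $U'$ and $R'$ be the same quantities for $Z'$, and let
$$
\Lambda=U-U'=\delta^A\cdot\big(Y_u-u(Z+Z')/2\big).
$$

*Integration by parts.* Given $(Z,Z')$, the density of $Y_u$ is proportional to $p(y|Z)p(y|Z')/p(y)$. It has Gaussian tails, and its logarithmic gradient at $Y_u$ is $Z+Z'-m_u-Y_u/u$. The inner product of this gradient with $\delta^A$ is $-\Lambda/u+(R-R')/2$. The vector field $\Lambda\delta^A$ has divergence $\|\delta^A\|^2$ in $y$. Integration by parts gives
$$
0=\mathbb E\|\delta^A\|^2-\frac1u\mathbb E\Lambda^2+\frac12\mathbb E[\Lambda(R-R')].
$$
By conditional independence, this reads
$$
\frac1u\mathbb E\,\mathrm{Var}(U|Y_u)=\mathbb ER+\frac12\mathbb E\,\mathrm{Cov}(U,R|Y_u).\tag{11}
$$

*Itô's formula.* Let $\Xi_u$ be $\sum_{i\in A}\Xi^i$ with upper integration limit $u$. Substituting $dB_v=dY_v-Z\,dv$ gives
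$$
\Xi_u=U-\int_0^um^A_v\cdot dY_v+\frac12\int_0^u\Big(\|m_v^A\|^2-\sum_{i\in A}V^i_v\Big)dv.\tag{12}
$$
So $\Xi_u-U$ depends only on the observed path up to time $u$. Since $Y_u$ is sufficient for $Z$, the variable $R-V$ has mean zero given this path. Itô's formula then yields
$$
\frac d{du}\mathbb E\,\Xi_u^2=\mathbb ER+\mathbb E[\Xi_u(R-V)]=\mathbb ER+\mathbb E\,\mathrm{Cov}(U,R|Y_u).\tag{13}
$$
The martingale term has mean zero because $Z$ is bounded.

Combining (11) and (13) gives
$$
\frac1u\mathbb E\,\mathrm{Var}(U|Y_u)=\frac12\mathbb ER+\frac12\frac d{du}\mathbb E\,\Xi_u^2 .
$$
Integrate, and use (2) and $\mathbb E\,\Xi^i=0$. Taking $A=\{1,\dots,D\}$ proves the first identity. Summing over singletons proves the second.

*Proof of (5) and (6).* Take $A=\{1,\dots,D\}$. Relative to Wiener measure, the log-likelihood of the observed path is $U$ conditionally on $Z$, and $\int m\cdot dY-\frac12\int\|m\|^2$ marginally. So (12) gives (5).

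By Itô's formula, $\frac d{du}\mathbb E\iota_u^2=\mathbb ER+\mathbb E[\iota_uR]$. In (13) we may replace $\mathbb E[\Xi_u(R-V)]$ by $\mathbb E[\iota_u(R-V)]$. Hence
$$
\frac d{du}\big(\mathbb E\iota_u^2-\mathbb E\,\Xi_u^2\big)=\mathbb E[\iota_uV]\ge0,
$$
because $\mathbb E[\iota_u|Y_u]$ is a KL divergence. It follows that $C_T\le I(\gamma_T)+\frac12\mathbb E\iota_{\gamma_T}^2$.

For finite support, $\iota_u=\log\pi_u(Z)-\log p(Z)$, where $\pi_u$ is the posterior. Posterior consistency and bounded convergence give
$$
\mathbb E\log^2\pi_u(Z)=\mathbb E\sum_z\pi_u(z)\log^2\pi_u(z)\to0.
$$
This proves the upper bound in (6). The lower bound follows from $C_T\ge I(\gamma_T)$. $\square$

### C.5 Proof of Theorem 7

By Theorem 2 and (8), we have $I\le C_T\le DT$.

*An exponential moment bound.* Define
$$
W_1=\frac{Y_u-2\kappa Z}{\sqrt u},\qquad W_2=\frac{Y_u-2\kappa Z'}{\sqrt u},\qquad \widetilde W=\frac{W_2-W_1}2=\frac{\kappa\delta}{\sqrt u}.
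$$
Then $W=(W_1+W_2)/2$. By (7), both $W_1$ and $W_2$ have the law of $G-\frac{\sqrt u}{1+2u}Z$, with $G$ independent of $Z$. Note that $u/(1+2u)^2\le1/8$. For a set $A$ of $d$ coordinates and $0<a<1/2$, it follows that
$$
\mathbb Ee^{a\|W_1^A\|^2}\le(1-2a)^{-d/2}\exp\Big(\frac{ad}{8(1-2a)}\Big)\le\exp\Big(\frac{9ad}{8(1-2a)}\Big).
$$
Since $\|\delta^A\|^2\le4d$ and $\kappa\ge u/2$,
$$
\frac{1+2u}2\|\delta^A\|^2\le2d+4\|\widetilde W^A\|^2\le d\Big(2+\frac3{2a}\Big)e^{a\|\widetilde W^A\|^2}.
$$
Also, $\|W^A\|^2+\|\widetilde W^A\|^2=\frac12(\|W_1^A\|^2+\|W_2^A\|^2)$. By convexity of the exponential,
$$
\frac12\mathbb E\Big[\|\delta^A\|^2e^{a\|W^A\|^2}\Big]\le\frac d{1+2u}\Big(2+\frac3{2a}\Big)\exp\Big(\frac{9ad}{8(1-2a)}\Big).\tag{14}
$$

Partition the coordinates into blocks of size $d\in\{1,D\}$. Let $\nu$ be the measure $\frac12\|\delta^A\|^2\,d\mathbb P\,du$ over blocks $A$, outcomes, and $u\in[0,\gamma_T]$. Its total mass is $\int_0^{\gamma_T}\mathrm{mmse}(u)\,du=2I$. Apply Jensen's inequality under $\nu/2I$, and use (14) with $\int_0^{\gamma_T}du/(1+2u)=T$. This gives
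$$
\int\|W^A\|^2d\nu\le\frac{9dI}{4(1-2a)}+\frac{2I}a\log\Big(\Big(1+\frac3{4a}\Big)\frac{DT}I\Big).\tag{15}
$$

*Part (a).* For $d=1$, the left side of (15) is $C_T^{\rm v}$ by Lemma 9. With $a=1/4$, the right side is
$$
\tfrac92I+8I\log(4DT/I)\le8I\log(8DT/I).
$$

*Part (b).* Rotating the data replaces $(\delta,W)$ by $(O\delta,OW)$ in law. The fourth moments of a uniform unit vector give
$$
\mathbb E_O\sum_i\big((O\delta)^i(OW)^i\big)^2=\frac{\|\delta\|^2\|W\|^2+2(\delta\cdot W)^2}{D+2}.
$$
Use Lemma 9, and (15) with $d=D$ and $a=1/8$. Then
$$
\mathbb E_OC_T^{\rm v}\le\frac{3DI+16I\log(7DT/I)+2C_T}{D+2}.
$$
The function $x\log(7DT/x)$ increases on $(0,DT]$. So the right side is at most $3I+(16\log7+2)T\le3I+34T$.

*Part (c).* Take the network
$$
s(x,t)=b_t(x)+\frac{\dot\beta_t}{\beta_t}\log\mathbb E\exp\big(\beta_tx\cdot Z-\gamma_t\|Z\|^2/2\big).
$$
Its residual has $x$-gradient $\dot\beta_t(z-\mathbb E[Z|X=x])$. The Gaussian Poincaré inequality, $\mathrm{Var}f(G)\le\mathbb E\|\nabla f(G)\|^2$, gives $\lambda^*\,\mathbb E\ell^{\rm c}_t(Z)\le\dot\gamma_t\,\mathrm{mmse}(\gamma_t)$. By (2), this integrates to $2I$.

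*Part (d).* Let $Z$ be uniform on $\{\pm\mathbf 1,\pm(1-D^{-1/2})\mathbf 1\}$, where $\mathbf 1$ is the all-ones vector. Revealing the sign can only lower the expected conditional variance in Lemma 9. By symmetry, it suffices to treat the uniform law on the two positive points.

These points are at distance one along $e=\mathbf 1/\sqrt D$, so their $\mathrm{mmse}$ does not depend on $D$. For $u\le1$,
$$
\mathbb P(Z\ne Z')=2\,\mathrm{mmse}(u)\ge p_*:=2\,\mathrm{mmse}(1)>0.
$$
On the event $Z\ne Z'$, equation (7) gives
$$
|\delta\cdot W|=\Big|g-\frac{\sqrt u}{1+2u}\Big(\sqrt D-\frac12\Big)\Big|,\qquad g=e\cdot\frac{Y_u-u(Z+Z')/2}{\sqrt u}.
$$
The variable $g$ is an average of two standard Gaussians, so $\mathbb Eg^2\le1$. For $u\in[1/4,1]$, we have $u/(1+2u)^2\ge1/9$. Using $(x-y)^2\ge y^2/2-x^2$ and $(\sqrt D-\frac12)^2\ge D/4$, we get
$$
\mathbb E(\delta\cdot W)^2\ge p_*D/72-1.
$$
Since $T\ge1$ implies $\gamma_T>1$, Lemma 9 gives $C_T\ge p_*D/192-1$. $\square$

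## D. Details of the Examples

**A fine grid.** Take $T=\log N$, so that $C_T\le\log N$ and $\gamma_T=(N^2-1)/2$. A nonzero $\delta$ has $|\delta|\ge2/N$. In the notation of C.5, this implies
$$
\delta^2\le N^2\delta^4/4\le4N^2\widetilde W^4/u^2.
$$
The moments of $W$ and $\widetilde W$ are bounded uniformly in $u$ and $N$. By Lemma 9, the rest of the path contributes $O(N^2/\gamma_T)=O(1)$. For the optimal network and any $a<1$, Jensen's inequality gives
$$
\sum_ze^{-a\mathcal L_\infty(z)}\ge Ne^{-aC_\infty}\to\infty.
$$

**A fair coin.** The conditional variance in Lemma 9 is $y^2\,\mathrm{sech}^2y$, and $Y_u$ has density $(2\pi u)^{-1/2}e^{-y^2/2u-u/2}\cosh y$. Since
$$
\int_0^\infty(2\pi u^3)^{-1/2}e^{-y^2/2u-u/2}\,du=\frac{e^{-|y|}}{|y|},
$$
we obtain
$$
C_\infty=4\int_0^\infty\frac{y\,dy}{e^{2y}+1}=\frac{\pi^2}{12}.
$$

**Sparse binary data.** By independence, $C_T=C_T^{\rm v}$ is $D$ times its one-dimensional value, so take $D=1$. Let $\pi_\pm$ be the posterior probabilities of $\pm1$. Subtracting any function of $Z$ from the target $ZY_u$ gives conditional variance $4\pi_+\pi_-(Y_u-h)^2$, for some $h\in\mathbb R$. The corresponding integrand in Lemma 9 is
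$$
\frac{4\varepsilon}u\,\mathbb E\big[\pi_-(Y_u-h)^2\,\big|\,Z=1\big].\tag{16}
$$
The ordinary loss has $h=0$. The centered loss subtracts a function of $Z$ from the residual, so its integrand is at least the infimum of (16) over $h$.

Fix $\theta\in(0,1)$ and $M>0$. Given $Z=1$, write $Y_u=u+\sqrt u\,G$. Uniformly over $u\le\theta L/2$ and $|G|\le M$,
$$
\frac{\pi_+}{\pi_-}=\frac{\varepsilon}{1-\varepsilon}\,e^{2Y_u}\to0.
$$
Hence (16) is at least
$$
(4-o(1))\,\varepsilon\Big(\frac{(u-h)^2}u\,\mathbb P(|G|\le M)+\mathbb E\big[G^21_{|G|\le M}\big]\Big).
$$
Integrate over $u\le\theta L/2$. Let $\varepsilon\to0$, and then let $M\to\infty$ and $\theta\to1$. The first term with $h=0$ gives $C_T\ge(\frac12-o(1))\varepsilon L^2$. The second term gives $C_T^{\rm c}\ge(2-o(1))\varepsilon L$.

Finally, $I\le H(Z)\sim D\varepsilon L$ and $T=\frac12\log(1+L)$. The bound in Theorem 7(a) is therefore at most $(8+o(1))D\varepsilon L^2$, which matches the lower bound up to a constant.
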